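# A Short Proof of Asymptotic Normality for the RADISH Trial Design with Historical Control Borrowing

Claude

*Autonomous unpublished manuscript*

**Summary.** When historical controls guide both allocation and analysis, the weights in a treatment-effect estimator depend on the outcomes they multiply. Zhang, Qu, Kim, and Jin (2026) showed that the Wald statistic of their RADISH design is nevertheless asymptotically standard normal. We give a shorter, self-contained proof. The standard error and the residual variances can be written through Euclidean norms, so the $\ell_1$ bound that controls the point estimate also controls its studentization. The argument needs one lemma, the triangle inequality, and Lyapunov's theorem. It also shows that condition (C5) of the original theorem and the convergence of the arm fractions in condition (C6) can be omitted.

**Key words:** Adaptive design; Coupling; Historical borrowing; Linear smoother; Studentization.

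## 1. Introduction

Control data from completed studies can reduce the number of controls that a new trial must enroll (Pocock, 1976). To realize this saving, the borrowed information has to affect allocation. Jin et al. (2023) did this by adding local borrowing to the kernel-based biased coin of Jiang, Ma, and Yin (2018). The RADISH design of Zhang et al. (2026) also accounts for uncertainty in the historical mean and ends with a Wald test.

The main obstacle to justifying this test is that the estimator's weights depend on the outcomes. For linear smoothers with outcome-independent weights, one conditions on the design and applies a central limit theorem for independent variables; see, for example, Lin and Han (2022). Zhang et al. recover this setting by coupling RADISH to an oracle trial that uses the same random draws and never borrows.

Their proof is the only one we know. It rests on five lemmas, S3–S7 of their supplement, and much of it concerns the variance estimator. After comparing the two point estimates, they make a second comparison for the residual operators. They then find the limit of the oracle residual sum of squares, transfer it to the actual trial, find the limit of the degrees of freedom, and expand the working variance.

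We keep their coupling and remove this second analysis. Before it is squared, every ingredient of the variance estimator is a norm, including the degrees of freedom. On this scale each ingredient tolerates the same $\ell_1$ perturbation as the point estimate, so one bound serves for the entire statistic. Moreover, the oracle weights are probability vectors with small entries. This keeps all denominators large enough, and no limiting variance or arm fraction has to be identified.

Section 2 describes the design and states the theorem. Section 3 gives the conditions and the proof. Section 4 compares the two arguments.

## 2. Methodology: The RADISH Statistic in Terms of Norms

### 2.1 Notation and Overview

The historical controls are $\mathcal D_H=\{(X_j^H,Y_j^H)\}_{j=1}^{N_H}$. Concurrent participant $i\le N$ has covariates $X_i$, assignment $Z_i\in\{0,1\}$, and potential outcomes $Y_i(z)=\mu_z(X_i)+\varepsilon_i(z)$, of which $Y_i(Z_i)$ is observed. In vector form we write $y_z=\mu_z+\varepsilon_z\in\mathbb R^N$, and $y_H$ is the vector of historical outcomes. The target is

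$$
\Delta_N=\frac1N\sum_{i=1}^N\{\mu_1(X_i)-\mu_0(X_i)\}.
$$

All local averages use one Gaussian product kernel $K_h$, whose bandwidth is chosen before randomization.

For a vector or matrix $Q$, let $|Q|_1$ be the sum of its absolute entries and $\|Q\|$ the square root of the sum of its squared entries. Then

$$
\|Q\|\le |Q|_1,\qquad \|Qx\|\le |Q|_1\max_j|x_j|. \tag{1}
$$

### 2.2 Stages I and II: Historical Reference and Randomization

Fix a covariate value, and suppose that $n$ participants have been observed. Let $\theta$ and $\bar Y_{0,n}$ be the kernel-weighted means of the historical and concurrent controls. Their estimated sampling variances $\hat\tau_H^2$ and $v_n$ are the weighted outcome variances divided by the effective sample sizes. An effective sample size is the reciprocal of the sum of squared normalized weights. The concurrent one is raised to at least five, and numerical floors keep both variances positive.

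With $\kappa(t)=[-\log\max\{2\Phi(-|t|),10^{-12}\}-1]_+$, define

$$
G_n=\frac{v_n}{v_n+\hat\tau_H^2},\qquad
D_n=\kappa\!\left(\frac{\bar Y_{0,n}-\theta}{\sqrt{v_n+\hat\tau_H^2}}\right),\qquad
\rho_n=1+G_ne^{-D_n}.
$$

Let $m_{z,n}$ be the total kernel weight in arm $z$. After a randomized burn-in, participant $n+1$ is treated with probability

$$
\phi_{n+1}=\frac{(\rho_nm_{0,n})^2}{(\rho_nm_{0,n})^2+m_{1,n}^2}, \tag{2}
$$

where the right side is evaluated at $X_{n+1}$.

### 2.3 Stage III: Estimation and Inference

Let $D^G$ be $\kappa$ applied to the unequal-variance two-sample statistic that compares the overall historical and concurrent control means. Put $D^F=D_N+(1-e^{-D_N})D^G$. The borrowing weight at $X_i$ is $W_i=g_i/(1+g_i)$, where $g_i=G_N(X_i)e^{-D^F(X_i)}$. Since $D^F\ge0$,

$$
0\le W_i\le G_N(X_i). \tag{3}
$$

For $z\in\{0,1\}$, define the $N\times N$ matrices

$$
(S_z)_{ij}=\frac{K_h(X_j-X_i)\,1(Z_j=z)}{\sum_kK_h(X_k-X_i)\,1(Z_k=z)},\qquad
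A_z=\operatorname{diag}\{1(Z_i=z)\},\qquad R_z=A_z(I-S_z).
$$

Let $S_H$ and $S_{HH}$ hold the normalized kernel weights on the historical controls, with rows evaluated at the concurrent and historical covariates, respectively. Set $R_H=I-S_{HH}$. With $W=(W_1,\ldots,W_N)^\top$ and $\mathbf 1$ the vector of ones, stack the outcomes and coefficients as

$$
y=(y_1,\,-y_0,\,-y_H),\qquad
a=\frac1N\bigl(S_1^\top\mathbf 1,\;S_0^\top(\mathbf 1-W),\;S_H^\top W\bigr),\qquad
a^C=\frac1N\bigl(S_1^\top\mathbf 1,\;S_0^\top\mathbf 1,\;0\bigr).
$$

The RADISH estimator is $\widehat\Delta_N=a^\top y$. The residual standard deviations are

$$
\hat\sigma_z=\frac{\|R_zy_z\|}{\max(\|R_z\|,1)},\qquad z\in\{1,0,H\}. \tag{4}
$$

This agrees with the definition of Zhang et al. Indeed, if source $z$ has $N_z$ members and within-source smoother $S_{zz}$, then $R_z$ is $I-S_{zz}$ padded with zeros. Hence $\|R_z\|^2=N_z-2\operatorname{tr}(S_{zz})+\|S_{zz}\|^2$, the usual residual degrees of freedom (Buja, Hastie, and Tibshirani, 1989; Zhang et al., 2026, Section S4.3).

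For a stacked vector $x=(x_1,x_0,x_H)$, define the seminorm $\nu(x)=(\sum_z\hat\sigma_z^2\|x_z\|^2)^{1/2}$. The linear-smoother variance is $\nu(a)^2$ and its concurrent-only version is $\nu(a^C)^2$. RADISH reports the larger, so

$$
\widehat V_N^{1/2}=\max\{\nu(a),\nu(a^C)\}. \tag{5}
$$

The implementation also floors these final variance estimates at $10^{-12}$. As in the original proof, the limit theorem concerns (4) and (5) without that numerical safeguard. A fixed floor on $\widehat V_N$ would eventually exceed the true variance.

**Theorem 1 (Studentized limit for RADISH).** *Under conditions (C1)–(C6) of Section 3.1, and conditionally on $\mathcal D_H$ and $X_1,\ldots,X_N$,*

$$
\frac{\widehat\Delta_N-\Delta_N}{\widehat V_N^{1/2}}\xrightarrow{d}\mathcal N(0,1).
$$

*The conclusion remains true when (C5) and (C6a) are omitted.*

The first assertion is Theorem 1 of Zhang et al. (2026). It gives limiting coverage $1-\alpha$ for the interval $\widehat\Delta_N\pm z_{1-\alpha/2}\widehat V_N^{1/2}$.

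## 3. Asymptotic Theory and Proofs

### 3.1 Asymptotic Framework and Regularity Conditions

We let $N\to\infty$ with $\mathcal D_H$ fixed. All probabilities are conditional on $\mathcal D_H$ and the concurrent covariates. The following are the conditions of Zhang et al., with their numbering; we split (C6) into two parts.

**(C1) Outcomes.** The pairs $(\varepsilon_i(0),\varepsilon_i(1))$ are independent across $i$. Each $\varepsilon_i(z)$ has mean zero and variance $\sigma_z^2$, which is bounded away from zero and infinity. For some $q>2$, the moments $E|Y_i(z)|^q$, and hence $E|\varepsilon_i(z)|^q$, are bounded by a constant $C$. Allocation is nonanticipating, and both arms are represented when rule (2) starts.

**(C2) Oracle.** The bandwidth and other design inputs are determined by the conditioning variables. The assignments are $Z_i=1(U_i\le\phi_i)$, where $U=(U_1,\ldots,U_N)$ has independent standard uniform entries and is independent of the errors. The oracle assignments are $Z_i^\circ=1(U_i\le\phi_i^\circ)$. The oracle shares the burn-in and then applies (2), with $\rho_n=1$, to its own earlier assignments.

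Define $S_z^\circ$, $A_z^\circ$, and $R_z^\circ$ from the oracle assignments, let $n_z$ be the size of oracle arm $z$, and put

$$
a_z^\circ=\frac1N(S_z^\circ)^\top\mathbf 1,\qquad a^\circ=(a_1^\circ,a_0^\circ,0),\qquad
s^2=\sigma_1^2\|a_1^\circ\|^2+\sigma_0^2\|a_0^\circ\|^2.
$$

All of these are functions of $U$ alone.

**(C3) Bias.** The oracle bias $B=\mu_1^\top a_1^\circ-\mu_0^\top a_0^\circ-\Delta_N$ is $o_p(N^{-1/2})$.

**(C4) Perturbation and column load.** For deterministic sequences $1\le d_N=o(N^{1/2-1/q})$ and $r_N=o(N^{-1/2-1/q})$,

$$
\sum_i|\phi_i-\phi_i^\circ|=O_p(d_N),\qquad
\frac1N\sum_iG_N(X_i)=O_p(r_N),\qquad
L:=\max_{z\in\{0,1\},\,j}\sum_i(S_z+S_z^\circ)_{ij}=O_p(1).
$$

The kernel denominators and local standard errors are positive, and $D^G$ is defined with probability tending to one. Where it is undefined we set $W=0$, which cannot affect the limit.

**(C5) Variance limit.** For some $v\in(0,\infty)$, $Ns^2\xrightarrow{p}v$, and $\max_{z,j}a_{z,j}^\circ/s\xrightarrow{p}0$.

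**(C6) Residual smoothers.** For $z\in\{0,1\}$:

- (a) $n_z/N\xrightarrow{p}\pi_z\in(0,1)$, and $\|R_H\|>0$;
- (b) $\|A_z^\circ S_z^\circ\|=o_p(\sqrt N)$ and $\|R_z^\circ\mu_z\|=o_p(\sqrt N)$.

We make no use of (C5) or (C6a).

### 3.2 Distance to the Oracle

Let $M=1+\max_k|y_k|$, where the maximum runs over all entries of the stacked vector $y$. Define

$$
\Gamma=\max\bigl\{N|a-a^\circ|_1,\;N|a^C-a^\circ|_1,\;|R_0-R_0^\circ|_1,\;|R_1-R_1^\circ|_1\bigr\}.
$$

**Lemma 1 (A single perturbation bound).** *Under (C1), (C2), and (C4), $M\Gamma=o_p(\sqrt N)$.*

*Proof.* Call $j$ a mismatch if $Z_j\ne Z_j^\circ$, and let $J$ count the mismatches. Consider corresponding rows of $S_z$ and $S_z^\circ$. The one with the larger normalizing sum can exceed the other only in mismatched columns. Both rows sum to one, so their $\ell_1$ distance is twice this excess. Summing over rows gives $|S_z-S_z^\circ|_1\le2LJ$.

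It follows that $N|a^C-a^\circ|_1\le4LJ$. Also,

$$
N|a-a^C|_1=2\sum_iW_i,\qquad
R_z-R_z^\circ=(A_z-A_z^\circ)(I-S_z)-A_z^\circ(S_z-S_z^\circ),
$$

and each row of $I-S_z$ has $\ell_1$ norm at most two. Therefore

$$
\Gamma\le(4L+2)J+2\sum_iW_i. \tag{6}
$$

To bound $J$ we use the first-moment argument behind the inequality of Lenglart (1977). Put $p_i=|\phi_i-\phi_i^\circ|$ and $\Lambda_i=p_1+\cdots+p_i$. Given the errors and $U_1,\ldots,U_{i-1}$, both are fixed, and $i$ is a mismatch with probability $p_i$. Thus, for $t>0$,

$$
E\sum_i1(Z_i\ne Z_i^\circ,\ \Lambda_i\le t)=E\sum_ip_i\,1(\Lambda_i\le t)\le t.
$$

The sum on the left equals $J$ when $\Lambda_N\le t$. With $t=cd_N$, Markov's inequality gives $\Pr(J>c^2d_N)\le\Pr(\Lambda_N>cd_N)+1/c$. Hence $J=O_p(d_N)$.

Now (3), (6), and (C4) give $\Gamma=O_p(d_N+Nr_N)=o_p(N^{1/2-1/q})$. Finally, $M=O_p(N^{1/q})$ because $E\max_k|y_k|^q\le\sum_kE|y_k|^q=O(N)$. $\square$

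### 3.3 Proof of Studentized Asymptotic Normality

*Proof of Theorem 1.* Each $a_z^\circ$ is a probability vector supported on $n_z$ indices, and its entries are at most $L/N$. Hence

$$
n_z\ge N/L,\qquad s\ge\sigma_z\|a_z^\circ\|\ge\sigma_z/\sqrt N. \tag{7}
$$

*Numerator.* Let $T=\varepsilon_1^\top a_1^\circ-\varepsilon_0^\top a_0^\circ$. Since $|(a-a^\circ)^\top y|\le M\Gamma/N$, Lemma 1, (C3), and (7) give

$$
\widehat\Delta_N-\Delta_N=T+B+(a-a^\circ)^\top y=T+o_p(s). \tag{8}
$$

Write $T/s=\sum_ib_i\xi_i$, where $\xi_i=\varepsilon_i(z)/\sigma_z$ and $b_i=(2z-1)\sigma_za_{z,i}^\circ/s$ for $z=Z_i^\circ$. Given $U$, the $\xi_i$ are independent with mean zero, variance one, and uniformly bounded $q$th moments. Moreover, $\sum_ib_i^2=1$, and $|b_i|\le L/\sqrt N$ by (7).

The set $\mathcal E_N$ of values of $U$ for which $\max_i|b_i|\le N^{-1/4}$ therefore has probability tending to one. On this set, $\sum_i|b_i|^q\le N^{-(q-2)/4}$.

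Lyapunov's theorem states that sums of independent centered variables with total variance one converge in distribution to $\mathcal N(0,1)$ if the sum of their $q$th absolute moments tends to zero (Billingsley, 1995, Theorem 27.3). It applies given $U=u_N$, for every sequence $u_N\in\mathcal E_N$. So, for each $x$, $\Pr(T/s\le x\mid U)\to\Phi(x)$ uniformly on $\mathcal E_N$. Averaging over $U$ gives

$$
T/s\xrightarrow{d}\mathcal N(0,1). \tag{9}
$$

*Residual standard deviations.* Fix $z\in\{0,1\}$ and drop it from the notation. We compare the two norms in (4) directly with $\|A^\circ\varepsilon\|$ and $\|A^\circ\|=\sqrt n$, using the identities

$$
\begin{aligned}
Ry-A^\circ\varepsilon&=(R-R^\circ)y+R^\circ\mu-A^\circ S^\circ\varepsilon,\\
R-A^\circ&=(R-R^\circ)-A^\circ S^\circ.
\end{aligned} \tag{10}
$$

Every term on the right has norm $o_p(\sqrt N)$. The two terms containing $R-R^\circ$ have norm at most $M\Gamma$ by (1). The other three are covered by (C6b), because $E(\|A^\circ S^\circ\varepsilon\|^2\mid U)=\sigma^2\|A^\circ S^\circ\|^2$ implies $\|A^\circ S^\circ\varepsilon\|=O_p(1)\|A^\circ S^\circ\|$.

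The weak law for $\|A^\circ\varepsilon\|^2$ follows by the usual truncation. Split $\varepsilon_i^2$ into $\min(\varepsilon_i^2,t)$ and $(\varepsilon_i^2-t)_+$, with $t=N^{1/4}$. The first part has variance at most $t^2$, and the second has mean at most $Ct^{1-q/2}$. Centering both parts and conditioning on $U$, we obtain

$$
E\bigl|\,\|A^\circ\varepsilon\|^2-n\sigma^2\bigr|\le t\sqrt N+2CNt^{1-q/2}=o(N).
$$

Thus $\|A^\circ\varepsilon\|=\sigma\sqrt n+o_p(\sqrt N)$. Since $N/n\le L=O_p(1)$, the triangle inequality in (10) yields

$$
\frac{\hat\sigma}{\sigma}=\frac{\sqrt n+o_p(\sqrt N)}{\sqrt n+o_p(\sqrt N)}\xrightarrow{p}1. \tag{11}
$$

Here the maximum in (4) changes the denominator by at most one.

*Denominator.* Each historical residual is at most $2\max_j|Y_j^H|$ in absolute value, so $\hat\sigma_H$ is bounded by a constant. By (11), $\hat\sigma_0$ and $\hat\sigma_1$ are $O_p(1)$. The triangle inequality for $\nu$, together with (5), Lemma 1, and (7), gives

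$$
\bigl|\widehat V_N^{1/2}-\nu(a^\circ)\bigr|\le\max(\hat\sigma_1,\hat\sigma_0,\hat\sigma_H)\,\frac{\Gamma}{N}=o_p(s).
$$

The ratio $\nu(a^\circ)/s$ lies between $\hat\sigma_0/\sigma_0$ and $\hat\sigma_1/\sigma_1$, so $\widehat V_N^{1/2}/s\xrightarrow{p}1$ by (11). The theorem now follows from (8), (9), and Slutsky's theorem. $\square$

## 4. Discussion

Four ingredients are taken from Zhang et al. (2026): the oracle coupling, the comparison of two normalized kernel rows, the bound on the largest outcome, and the conditional use of Lyapunov's theorem. None of their lemmas is assumed. The table shows how the other parts of their argument are replaced.

| Step | Zhang et al. (2026) | Present proof |
|---|---|---|
| Mismatch count | Stopped martingale, quadratic variation, and isometry | One expectation |
| Residual operators | A second comparison, with separate row, Frobenius, and outcome-weighted bounds | The bound (6) used for the point estimate |
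| Residual variances | The von Bahr–Esseen inequality, three difference-of-squares estimates, and a separate trace and degrees-of-freedom limit | The identities (10) and one truncation |
| Reported variance | Expansion of each of the two working variances | One triangle inequality |
| Nondegeneracy | Assumed in (C5) and (C6a) | Derived from the column load in (7) |

The proof uses only three features of RADISH: the kernel is nonnegative, allocation does not anticipate the random draws, and the borrowing weights satisfy (3). It therefore applies unchanged to other nonnegative kernels and conflict scores for which the conditions hold. Like the original theorem, it assumes the bias, coupling, and smoothing conditions (C3), (C4), and (C6b). Verifying them for a given bandwidth and covariate distribution is a separate question.
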